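# Implicit Discounting by Gaussian Critics and a Sharp Feature Threshold for the Actor-Critic ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the bias that a generic linear critic introduces into the average-reward actor-critic algorithms of Bhatnagar, Sutton, Ghavamzadeh and Lee. Suppose that the critic has $k$ independent Gaussian features on $n$ states, and that the number of actor parameters is small relative to an explicit effective number of features. We show that, with high probability and uniformly over a compact policy class, the actor's expected update is close to that of a discounted algorithm. For a TD(0) critic the discount factor in state $s$ is $d(s)/(d(s)+\mu)$, where $d$ is the stationary distribution and $\mu$ solves a scalar equation. This factor is about $k/n$ when $d$ is uniform and returns to a state are rare. The proof rests on a non-asymptotic theorem for non-symmetric linear equations solved on a random subspace, which needs neither regularization nor a bound on the condition number.

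We also prove a lower bound for arbitrary features. On a family of problems with relaxation time $H$, any TD(0) critic with problem-independent features and $\lim k/n<H/(H+1)$ drives the actor to its worst policy on all but a vanishing fraction of the instances. This threshold is sharp. Gaussian features have a second threshold at $(H+1)/(H+2)$. All of our results concern the limiting differential equations of the algorithms.

**Key Words:** Actor-critic algorithms, temporal-difference learning, bootstrapping, random features, average reward, discounting, lower bounds, random matrices.

## 1 Introduction

Reinforcement learning is applied to Markov decision processes (MDPs) whose state spaces are too large for a lookup table. Actor-critic methods handle such problems with two parameterized structures. The critic estimates a value function, and the actor uses this estimate to improve a policy. If the critic cannot represent the value function, the actor follows a biased estimate of the policy gradient, and the quality of the final policy depends on that bias.

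Bhatnagar, Sutton, Ghavamzadeh and Lee [4] introduced four such algorithms for the average-reward criterion. Each uses a linear state-value critic, and each drives the actor by the one-step temporal-difference (TD) error. Their Lemma 4 gives an expression for the bias, and their experiments generate the critic's features at random. They name the quality of the converged solution as the most important question left open. Later analyses bound the effect of the bias in terms of an approximation error that is assumed to be small [5, 7, 14, 18]. Such bounds do not identify the direction of the bias, and they say little when the approximation error is comparable to the value function itself.

In this paper we compute the bias for Gaussian features. With a TD(0) critic, the actor behaves as if the future were discounted in state $s$ by the factor

$$\kappa(s)=\frac{d(s)}{d(s)+\mu}. \tag{1}$$

Here $d$ is the stationary distribution of the current policy, and $\mu$ is determined by the number of features. Rarely visited states are thus discounted most. Theorem 2 gives an explicit error bound, uniform over a compact policy class, for any finite ergodic MDP. It requires an effective number of features, $\Delta$, to exceed the number of actor parameters by a logarithmic factor. A consequence is that a small Gaussian critic leaves the actor almost myopic.

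We then ask whether any other choice of features made in advance does better. We construct a family of problems with relaxation time $H$ and a one-parameter actor. One feature adapted to the instance makes the critic exact. However, any features chosen without knowledge of the instance must number at least $(H/(H+1)-o(1))n$. Otherwise, on most instances, the differential equations of all four algorithms converge to the worst policy from every starting point. A partial lookup table attains this threshold. Gaussian features need more: between $H/(H+1)$ and $(H+1)/(H+2)$ features per state, on a large enough parameter interval, the worst policy attracts nearby trajectories and the best policy does not. Eligibility traces in the critic reduce the two thresholds, but never below $1/2$ and $2/3$.

We study throughout the ordinary differential equations (ODEs) that [4] associates with the algorithms, and we do not revisit the stochastic approximation argument that leads to them. The discounting law is proved only for Gaussian features drawn independently of the MDP and the policy class. The lower bound places no restriction on the form of the features.

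Section 2 sets up the framework. Section 3 proves the theorem on random subspaces, and Section 4 derives the discounting law from it. Section 5 contains the lower bound. Section 6 discusses earlier work, and Section 7 concludes.

## 2 The Actor-Critic Framework

Consider an MDP with states $\{1,\dots,n\}$, finitely many actions, transition probabilities $P(s,a,s')$ and expected rewards $R(s,a)$. The policy $\pi=\pi^\theta$ has a parameter $\theta\in\mathbb R^m$, which the algorithms project onto a compact set $C$. We assume the following.

**(A1)** For every $\theta$, the Markov chain under $\pi^\theta$ is irreducible and aperiodic.

**(A2)** Each $\pi^\theta(s,a)$ is positive and twice continuously differentiable in $\theta$.

We usually suppress $\theta$. Let $P$ be the transition matrix under $\pi$, $d$ its stationary distribution, $D=\operatorname{diag}(d)$, and $r$ the vector of expected one-step rewards. The average reward is $J=d^\top r$. The differential value function solves $(I-P)V=r-Je$, where $e$ is the all-ones vector. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|x\|_D^2=x^\top Dx$, and $\operatorname{sd}(x)=\min_c\|x-ce\|_D$.

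The critic has an $n\times k$ feature matrix $\Phi$ and runs TD($\lambda$), with $0\le\lambda<1$. The algorithms of [4] have $\lambda=0$. Let $P_\lambda=(1-\lambda)P(I-\lambda P)^{-1}$, which is a stochastic matrix with stationary distribution $d$, and let

$$A=D(I-P_\lambda)=D(I-\lambda P)^{-1}(I-P),\qquad b=AV. \tag{2}$$

If $\Phi$ has full column rank and $e$ is not in its range, then for a fixed policy the critic's weights converge to the solution of $\Phi^\top(b-A\Phi v)=0$ [17].

We have $Ae=0$, $e^\top A=0$, and

$$x^\top Ax=\tfrac12\sum_{s,s'}d(s)P_\lambda(s,s')\,(x(s)-x(s'))^2. \tag{3}$$

Hence $A$ maps $E=e^\perp$ into itself, and $x^\top Ax>0$ for nonzero $x\in E$. In general $A$ is not symmetric. Let $U$ be the orthogonal projection of the range of $\Phi$ onto $E$. Up to an additive constant, $\Phi v$ is the unique vector $x_\Phi$ satisfying

$$x_\Phi\in U,\qquad b-Ax_\Phi\perp U. \tag{4}$$

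We use (4) as the definition of $x_\Phi$ for every $\Phi$.

When the critic reports the values $x$, the expected product of the one-step TD error and $\nabla\log\pi$ is

$$h(\theta;x)=\sum_s d(s)\sum_a\nabla\pi(s,a)\Big[R(s,a)+\sum_{s'}P(s,a,s')x(s')\Big]. \tag{5}$$

Adding a constant to $x$ does not change (5). The policy gradient theorem [16] states that $h(\theta;V)=\nabla J$. We call $h_0(\theta)=h(\theta;0)$ the *myopic* field, and we set $h_\Phi(\theta)=h(\theta;x_\Phi)$. Written for reward maximization, the ODEs of [4] are

$$\dot\theta=h_\Phi(\theta)\quad\text{(Algorithm 1)},\qquad \dot\theta=G(\theta)^{-1}h_\Phi(\theta)\quad\text{(Algorithms 2–4)}, \tag{6}$$

projected onto $C$. Here $G$ is the Fisher information matrix of the policy, assumed positive definite. For $\lambda=0$, the difference $h_\Phi-\nabla J$ is the bias in Lemma 4 of [4].

For a unit vector $w\in\mathbb R^m$, let $\partial_w$ be the directional derivative and $\ell_w=\partial_w\log d$. Differentiating $d^\top(I-P)=0$ gives

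$$w^\top h(\theta;x)=w^\top h_0(\theta)+u_w^\top x,\qquad u_w^\top=d^\top\partial_wP=\ell_w^\top D(I-P). \tag{7}$$

The actor therefore sees the critic only through $m$ linear functionals, with $u_w\in E$. We measure errors in units of

$$\Lambda(\theta)=\operatorname{sd}(V)\max_{|w|=1}\|\ell_w\|_D .$$

## 3 Linear Equations on a Random Subspace

In this section $A$ is any real $N\times N$ matrix with $x^\top Ax>0$ for $x\ne0$. The subspace $U\subset\mathbb R^N$ is uniformly distributed among those of dimension $k$, where $0<k<N$. For $b\in\mathbb R^N$, let $x\in U$ be the vector for which $y=b-Ax$ is orthogonal to $U$. For $\nu>0$ define

$$M_\nu=(A+\nu I)^{-1},\qquad T_\nu=AM_\nu=I-\nu M_\nu,\qquad q_\nu(z)=(T_\nu z)^\top(I-T_\nu)z .$$

The trace of the quadratic form $q_\nu$ is $\Delta_\nu=\operatorname{tr}T_\nu-\|T_\nu\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 1** Let $\mu>0$ and $\nu=\mu e^\eta$.

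(a) We have $0<q_\nu(z)\le|z|^2/4$ for $z\neq0$. The matrices $2T_\nu-I$, $T_\nu$ and $\nu M_\nu$ have norm at most one.

(b) We have $|M_\nu z|\le\max(1,e^{-\eta})|M_\mu z|$, and the same holds for the transposes. The ordered eigenvalues of $q_\nu$ are at least $e^{-|\eta|}$ times those of $q_\mu$.

(c) The real parts $a_j$ of the eigenvalues of $T_\nu$ lie in $[0,1]$ and satisfy $\sum_ja_j(1-a_j)\ge\Delta_\nu$. The derivative of $\operatorname{tr}T_\nu$ with respect to $\log\nu$ is at most $-\Delta_\nu$.

**Proof** Part (a) follows from the identities

$$q_\nu(z)=\nu(M_\nu z)^\top A(M_\nu z)=\tfrac14\big(|z|^2-|(2T_\nu-I)z|^2\big).$$

For (b), write $M_\nu=YM_\mu=M_\mu Y$, where

$$Y=\tfrac12(1+e^{-\eta})I+\tfrac12(1-e^{-\eta})(2T_\nu-I).$$

By (a), $\|Y\|\le\max(1,e^{-\eta})$, which gives the first claim. Exchanging $\mu$ and $\nu$ gives $M_\mu M_\mu^\top\preceq\max(1,e^\eta)^2M_\nu M_\nu^\top$. Thus $\nu M_\nu M_\nu^\top\succeq e^{-|\eta|}\mu M_\mu M_\mu^\top$. With $A_0=(A+A^\top)/2$, the eigenvalues of $q_\nu$ are those of $\nu A_0^{1/2}M_\nu M_\nu^\top A_0^{1/2}$. The second claim follows.

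For (c), part (a) gives $a_j\in[0,1]$, and Schur's inequality gives $\sum_ja_j^2\le\|T_\nu\|_F^2$. The derivative equals $-\operatorname{tr}(T_\nu-T_\nu^2)$, and $\operatorname{tr}T_\nu^2\le\|T_\nu\|_F^2$. □

Thus $\operatorname{tr}T_\nu$ decreases strictly from $N$ to $0$. From now on we define $\mu$ and $\Delta$ by

$$\operatorname{tr}A(A+\mu I)^{-1}=k,\qquad \Delta=\Delta_\mu=k-\|A(A+\mu I)^{-1}\|_F^2. \tag{8}$$

By Lemma 1(c), $\Delta\le\min(k,N-k)$.

For any $\nu>0$, the vector $z=y-\nu x$ satisfies $x=M_\nu(b-z)$. We shall choose $\nu$ at random in such a way that it is close to $\mu$, while the direction of $z$ is spread over the sphere. Suppose that $2\le k\le N-2$ and $b\ne0$, so that $x$ and $y$ are nonzero almost surely. Define $\nu$ by setting

$$\frac{\nu^2|x|^2}{\nu^2|x|^2+|y|^2}$$

equal to a $\operatorname{Beta}(\frac{N-k-1}2,\frac{k-1}2)$ variable independent of $U$, and let $\zeta=z/|z|$. Let $\sigma$ be the uniform probability measure on the unit sphere. Let $e_k(A)$ be the sum of the principal $k\times k$ minors of $A$, and put

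$$\Psi(\nu)=\frac{\nu^{N-k}e_k(A)}{\det(A+\nu I)}.$$

All principal minors of $A$ are positive in every orthonormal basis. Since $\det(A+\nu I)=\sum_j\nu^{N-j}e_j(A)$, we have $\Psi\le1$.

**Lemma 2** For every measurable $F\ge0$,

$$\int\mathbf E[F(b,\nu,\zeta)]\,db\le\frac N2\iiint F(b,\nu,\zeta)\,\frac{\Psi(\nu)}{q_\nu(\zeta)}\,d\sigma(\zeta)\,\frac{d\nu}\nu\,db .$$

Moreover, $|z|$ is the unique positive root $\rho$ of

$$f(\rho)=|c|^2+\rho\,c^\top(2T_\nu-I)\zeta-\rho^2q_\nu(\zeta),\qquad c=\nu M_\nu b. \tag{9}$$

**Proof** We have $\nu x=c-(I-T_\nu)z$ and $y=c+T_\nu z$. Hence $\nu x^\top y=f(|z|)$. Since $x\perp y$, and since the concave quadratic $f$ is positive at zero, the second claim follows.

For the first claim we change variables. Let $\omega_j=2\pi^{j/2}/\Gamma(j/2)$ be the area of the unit sphere in $\mathbb R^j$. We write $\delta(g)$ for surface measure on $\{g=0\}$ divided by $|\nabla g|$. By the coarea formula, it obeys the usual rules for changes of variables. The sets where $x$, $y$ or $b$ vanishes are null and are ignored.

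For fixed $U$, the map $(x,y)\mapsto b=Ax+y$ from $U\times U^\perp$ to $\mathbb R^N$ is block triangular. Its determinant is $\det A_U$, where $A_U$ is the compression of $A$ to $U$. Thus for $\varphi\ge0$,

$$\int\mathbf E[\varphi(x,y)]\,db=\mathbf E\Big[\det A_U\int_U\int_{U^\perp}\varphi(x,y)\,dy\,dx\Big].$$

Let $U$ be spanned by the first $k$ columns of a Haar orthogonal matrix $O=(o_1,\dots,o_N)$. In polar coordinates, the right side equals

$$\omega_k\omega_{N-k}\iint\rho_1^{k-1}\rho_2^{N-k-1}\,\mathbf E[\det A_U\;\varphi(\rho_1o_1,\rho_2o_N)]\,d\rho_1\,d\rho_2 .$$

There are $\binom{N-2}{k-1}$ principal $k\times k$ minors of $O^\top AO$ whose index set contains $1$ and omits $N$. Given $o_1$ and $o_N$, they all have the same expectation, and their sum is at most $e_k(A)$. Therefore

$$\mathbf E[\det A_U\mid o_1,o_N]\le e_k(A)\Big/\binom{N-2}{k-1}.$$

In the same coordinates, the measure $\delta(x^\top y)\,dx\,dy$ on $\mathbb R^{2N}$ is $\omega_N\omega_{N-1}(\rho_1\rho_2)^{N-2}d\rho_1d\rho_2$ times the law of $(o_1,o_N)$. It follows that

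$$\int\mathbf E[\varphi]\,db\le\frac{\omega_k\omega_{N-k}\,e_k(A)}{\omega_N\omega_{N-1}\binom{N-2}{k-1}}\int\frac{\varphi(x,y)\,\delta(x^\top y)}{|x|^{N-k-1}|y|^{k-1}}\,dx\,dy. \tag{10}$$

Since $|z|^2=\nu^2|x|^2+|y|^2$, the conditional density of $\log\nu$ given $(x,y)$ is

$$\frac{2\,(\nu|x|)^{N-k-1}|y|^{k-1}}{\mathrm B\big(\frac{N-k-1}2,\frac{k-1}2\big)\,|z|^{N-2}},$$

where $\mathrm B$ is the beta function. Take $\varphi$ to be the integral of $F$ against this density. The powers of $|x|$ and $|y|$ in (10) cancel, leaving

$$\int\mathbf E[F]\,db\le\frac{c_{N,k}\,e_k(A)}{\omega_N}\int\nu^{N-k}\int F\,|z|^{2-N}\delta(\nu x^\top y)\,dx\,dy\,\frac{d\nu}\nu. \tag{11}$$

By the duplication formula for the gamma function, the constant is

$$c_{N,k}=\frac{2\omega_k\omega_{N-k}}{\omega_{N-1}\binom{N-2}{k-1}\mathrm B\big(\frac{N-k-1}2,\frac{k-1}2\big)}=\frac{2(k-1)(N-k-1)}{N-2}\le\frac N2 .$$

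For fixed $\nu$, the linear map $(x,y)\mapsto(z,b)=(y-\nu x,\,y+Ax)$ has absolute determinant $\det(A+\nu I)$. Put $z=\rho\zeta$, so that $dz=\omega_N\rho^{N-1}d\rho\,d\sigma(\zeta)$. At the positive root of (9) we have $\rho|f'(\rho)|=|c|^2+\rho^2q_\nu(\zeta)$. The radial integral in (11) is therefore

$$\int_0^\infty\rho\,\delta(f(\rho))\,d\rho=\frac{\rho^2}{|c|^2+\rho^2q_\nu(\zeta)}\bigg|_{f(\rho)=0}\le\frac1{q_\nu(\zeta)} .$$

The claim follows. □

**Lemma 3** For every real $\eta$, $\Psi(\mu e^\eta)\le\exp(-\frac\Delta3\min(\eta^2,|\eta|))$.

**Proof** Let $a_j$ be the real parts of the eigenvalues of $T_\mu$, so that $\sum_j(1-a_j)=N-k$. Bounding the modulus of each eigenvalue below by its real part gives

$$\Psi(\mu e^\eta)=\frac{\Psi(\mu)\,e^{\eta(N-k)}}{\det(T_\mu+e^\eta(I-T_\mu))}\le\exp\Big(-\sum_j\psi_j(\eta)\Big),$$

where $\psi_j(\eta)=\log(a_j+(1-a_j)e^\eta)-(1-a_j)\eta$. Now $\psi_j(0)=\psi_j'(0)=0$ and $\psi_j''(\eta)\ge a_j(1-a_j)e^{-|\eta|}$. Hence

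$$\psi_j(\eta)\ge a_j(1-a_j)\big(|\eta|-1+e^{-|\eta|}\big)\ge\tfrac13a_j(1-a_j)\min(\eta^2,|\eta|).$$

Lemma 1(c) completes the proof. □

**Theorem 1** Let $\mu$ and $\Delta$ be given by (8), and let $1\le t\le\Delta/100$. For all $b,u\in\mathbb R^N$, with probability at least $1-N^2e^{-t}$,

$$\big|u^\top x-u^\top(A+\mu I)^{-1}b\big|\le10\,\mu\,|M_\mu b|\,|M_\mu^\top u|\,\sqrt{t/\Delta}. \tag{12}$$

**Proof** Since $\Delta\ge100$, we have $2\le k\le N-2$. We may assume that $b$ and $u$ are nonzero. Write $\Xi=\mu|M_\mu b||M_\mu^\top u|$, $\nu=\mu e^\eta$ and $\eta_0=2\sqrt{t/\Delta}\le1/5$. By (9), $x=M_\nu(b-\rho\zeta)$ is a function of $(b,\nu,\zeta)$. Let $Z_\eta(b)$ be the set of directions $\zeta$ for which this vector violates (12).

Let $g$ be a standard Gaussian vector. The eigenvalues $\vartheta_j$ of $q_\mu$ lie in $(0,1/4]$ and sum to $\Delta$. By concavity of the logarithm, for $\alpha\ge0$,

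$$\mathbf E[e^{-\alpha q_\mu(g)}]=\prod_j(1+2\alpha\vartheta_j)^{-1/2}\le(1+\alpha/2)^{-2\Delta}.$$

Taking $\alpha=2$ gives $\Pr(q_\mu(g)\le\Delta/2)\le(e/4)^\Delta\le e^{-2t}$. Integrating against $\alpha\,d\alpha$ gives $\mathbf E[q_\mu(g)^{-2}]\le1$.

By Lemma 1(b), $q_\nu(g)$ stochastically dominates $e^{-|\eta|}q_\mu(g)$. The length and direction of $g$ are independent, and $\mathbf E|g|^{-4}\ge N^{-2}$. Hence

$$\int q_\nu^{-2}\,d\sigma\le N^2e^{2|\eta|}. \tag{13}$$

Now fix $|\eta|\le\eta_0$, and sample $\zeta$ from $\sigma$ as $g/|g|$. With probability at least $1-5e^{-2t}$,

$$q_\nu(g)\ge\Delta/4,\qquad|c^\top(2T_\nu-I)g|\le2\sqrt t\,|c|,\qquad|u^\top M_\nu g|\le2\sqrt t\,|M_\nu^\top u| .$$

On this event, write the vector $z=\rho\zeta$ determined by (9) as $X|c|g/\sqrt\Delta$ with $X>0$. Equation (9) gives $X^2/4\le1+X/5$, so $X\le3$. Using Lemma 1(b), we obtain

$$|u^\top M_\nu z|\le6\sqrt{t/\Delta}\;\nu|M_\nu b||M_\nu^\top u|\le6e^{\eta_0}\,\Xi\sqrt{t/\Delta},$$

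$$|u^\top(M_\nu-M_\mu)b|\le|\nu-\mu|\,|M_\mu^\top u|\,|M_\nu b|\le(e^{\eta_0}-1)\,\Xi\le2e^{\eta_0}\,\Xi\sqrt{t/\Delta}.$$

Since $8e^{1/5}<10$, inequality (12) holds on this event. Thus $\sigma(Z_\eta(b))\le5e^{-2t}$ whenever $|\eta|\le\eta_0$.

Apply Lemma 2 with $F$ the indicator that $\zeta\in Z_\eta(b)$ and that $b$ lies in an arbitrary set of finite measure. By the Cauchy–Schwarz inequality, (13) and Lemma 3, for almost every $b$ the probability that (12) fails is at most

$$\frac{N^2}2\Big[\,2\eta_0e^{\eta_0}\sqrt5\,e^{-t}+2e\int_{\eta_0}^1e^{-\Delta\eta^2/3}d\eta+2\int_1^\infty e^{-(\Delta/3-1)\eta}d\eta\Big].$$

The first term in the bracket is at most $1.1e^{-t}$. The second is at most $3e\,(\Delta\eta_0)^{-1}e^{-4t/3}\le0.5e^{-t}$, because $\Delta\eta_0\ge20$. The third is at most $0.1e^{-t}$. This proves the claim for almost every $b$.

For fixed $U$, failure of (12) is an open condition on $b$. Fatou's lemma therefore extends the claim to every $b$. □

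**Remark 1** The scale $\Xi/\sqrt\Delta$ cannot be improved in general. Take $A=I$ and orthogonal unit vectors $u$ and $b$. The variance of $u^\top x$ is then $k(N-k)/(N(N-1)(N+2))$, while $\Xi^2/\Delta=k(N-k)/N^3$.

## 4 Policy Gradient with Gaussian Features

We apply Section 3 to the matrix (2) on $E$, so that $N=n-1$. Equation (8) defines $\mu(\theta)$ and $\Delta(\theta)$. Since $Ae=A^\top e=0$, these numbers are the same whether they are computed on $E$ or on $\mathbb R^n$.

Let $\kappa(s)$ be as in (1), and set $\gamma(s)=\lambda+(1-\lambda)\kappa(s)$. The value function with this state-dependent discount is

$$V_\gamma(s)=\mathbf E\Big[\sum_{j\ge0}\gamma(s_1)\cdots\gamma(s_j)\,(r(s_j)-J)\;\Big|\;s_0=s\Big].$$

With products of vectors taken componentwise, define the *discounted field* by

$$\bar h(\theta)=h(\theta;\kappa V_\gamma). \tag{14}$$

For $\lambda=0$, the bracket in (5) is then, up to the constant $J$, the action value of the problem discounted by $\kappa$.

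**Lemma 4** We have $(A+\mu I)^{-1}b=\kappa V_\gamma$ and $n\mu\le(n-k)/k$. If $d$ is uniform, then $\kappa$ is constant and

$$0\le\kappa-\frac kn\le\sup_{j\ge1}\frac{\operatorname{tr}P^j}n .$$

**Proof** Put $x=\kappa V_\gamma$. The Bellman equation $V_\gamma=r-Je+P(\lambda V_\gamma+(1-\lambda)x)$ can be rearranged as

$$(I-\lambda P)(V_\gamma-x)=r-Je-(I-P)x.$$

Multiplying by $D(I-\lambda P)^{-1}$ gives $D(V_\gamma-x)=b-Ax$. The left side equals $\mu x$, because $d(s)(1-\kappa(s))=\mu\kappa(s)$. This proves the first claim.

Let $\mathcal K=\operatorname{diag}(\kappa)$. Then $\mu(A+\mu I)^{-1}=(I-\mathcal KP_\lambda)^{-1}(I-\mathcal K)$ on $\mathbb R^n$. Taking traces and using (8),

$$\sum_s\kappa(s)-k=\sum_{j\ge1}\operatorname{tr}\big[(\mathcal KP_\lambda)^j(I-\mathcal K)\big]\ge0. \tag{15}$$

Jensen's inequality gives $\sum_s\kappa(s)\le n/(1+n\mu)$, and the second claim follows. The last claim follows from (15), since each $P_\lambda^j$ is a convex combination of positive powers of $P$. □

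We next bound the quantities that appear in Theorem 1. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest stationary probabilities, and put $n_{\rm eff}=\operatorname{tr}A/d_{\max}$. Here $\operatorname{tr}A$ is the stationary probability that a step of $P_\lambda$ changes the state. Thus $n_{\rm eff}$ is close to $n$ when $d$ is uniform and $P_\lambda$ has a small diagonal.

**Lemma 5**

(a) For every unit vector $w$, we have $\mu|M_\mu b||M_\mu^\top u_w|\le\Lambda$.

(b) We have $\Delta\ge k\mu/(\mu+2d_{\max})$.

(c) If $k\le n_{\rm eff}/4$, then $\mu\ge\operatorname{tr}A/(2k)$ and $\Delta\ge k/2$.

(d) If $x^\top Ax\ge g|x|^2/n$ on $E$ for some $g>0$, then $n\mu\ge g(N-k)/k$.

**Proof** By stationarity, (3) and the Cauchy–Schwarz inequality,

$$\max(|z^\top Ax|,\,|x^\top Az|)\le\sqrt{2x^\top Ax}\;\operatorname{sd}(z). \tag{16}$$

If $x=M_\mu Az$, then $\mu|x|^2=x^\top Az-x^\top Ax\le\operatorname{sd}(z)^2/2$ by (16). The same argument applies to $A^\top$. We have $b=AV$, and (2) and (7) give

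$$u_w=A^\top\ell_w',\qquad\ell_w'=(I-\lambda D^{-1}P^\top D)\ell_w.$$

The matrix $D^{-1}P^\top D$ does not expand $\|\cdot\|_D$, so $\|\ell'_w\|_D\le(1+\lambda)\|\ell_w\|_D$. This proves (a).

Taking $z=D^{-1}Ax$ in (16) gives $|Ax|^2\le2d_{\max}\,x^\top Ax$. Hence $q_\mu(z)\ge\mu|T_\mu z|^2/(2d_{\max})$ for all $z$. Taking traces gives $\Delta\ge\mu(k-\Delta)/(2d_{\max})$, which is (b).

Every eigenvalue $\tau$ of $A$ satisfies $0\le\operatorname{Re}\tau\le2d_{\max}$. Therefore

$$\operatorname{Re}\frac\tau{\tau+\mu}\ge\frac{\operatorname{Re}\tau}{\operatorname{Re}\tau+\mu}\ge\frac{\operatorname{Re}\tau}{2d_{\max}+\mu}.$$

Summing gives $\mu+2d_{\max}\ge\operatorname{tr}A/k$. If $k\le n_{\rm eff}/4$, it follows that $\mu\ge\operatorname{tr}A/(2k)\ge2d_{\max}$. Part (b) now gives (c).

Under the hypothesis of (d), taking the trace on $E$ gives $N-k=\mu\operatorname{tr}M_\mu\le N\mu/(\mu+g/n)$. This rearranges to (d). □

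To obtain a bound that is uniform in $\theta$, fix a number $K\ge1$ with the following properties:

- The set $C$ lies in a ball of radius $K$.
- On $C$, the maps $A$, $b$ and $u_w$ are $K$-Lipschitz, and $|b|,|u_w|\le K$, for all unit vectors $w$.
- For $\theta\in C$ and $x\in E$, we have $x^\top Ax\ge|x|^2/K$.

Such a number exists by (A1), (A2) and compactness. It enters the result only through its logarithm.

**Theorem 2** Assume (A1) and (A2). Let $\Phi$ have independent standard Gaussian entries, with $0<k<n-1$. For $\delta\in(0,1)$ put

$$t=m\log(25n^2K^6)+\log(n^2/\delta),$$

and suppose that $\Delta_*=\inf_C\Delta\ge100t$. Then, with probability at least $1-\delta$,

$$\sup_{\theta\in C}|h_\Phi(\theta)-\bar h(\theta)|\le\varepsilon,\qquad\text{where }\ \varepsilon=20\sqrt{t/\Delta_*}\,\sup_C\Lambda+\frac1n .$$

**Proof** The subspace $U$ is uniformly distributed in $E$. Let the columns of $O$ be an orthonormal basis of $U$, and put $S_\theta=O(O^\top A_\theta O)^{-1}O^\top$. Write $M_{\theta,\nu}$ and $T_{\theta,\nu}$ to show the dependence on $\theta$. By (4), (7) and Lemma 4,

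$$w^\top(h_\Phi-\bar h)(\theta)=u_w^\top\big(S_\theta-M_{\theta,\mu(\theta)}\big)b. \tag{17}$$

We first bound the Lipschitz constant of (17). On $E$, both $S_\theta$ and $M_{\theta,\nu}$ have norm at most $K$. By the resolvent identity, both are $K^3$-Lipschitz in $\theta$ for fixed $\nu$.

Let $\mu=\mu(\theta)$ and $\mu'=\mu(\theta')=\mu e^\eta$. Lemma 1 gives

$$\Delta(\theta)(1-e^{-|\eta|})\le|\operatorname{tr}T_{\theta,\mu'}-k|=|\operatorname{tr}T_{\theta,\mu'}-\operatorname{tr}T_{\theta',\mu'}|\le NK^2|\theta-\theta'|.$$

Also $\|M_{\theta,\mu}-M_{\theta,\mu'}\|\le K|\mu-\mu'|/\max(\mu,\mu')=K(1-e^{-|\eta|})$. Since $\Delta\ge1$, the map $\theta\mapsto M_{\theta,\mu(\theta)}$ is $nK^3$-Lipschitz. For every $U$, therefore, (17) has Lipschitz constant at most $4K^3+(n+1)K^5\le2nK^5$.

Choose a net of $C$ with mesh $1/(2n^2K^5)$ and at most $(5n^2K^6)^m$ points. Choose a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. By Theorem 1, Lemma 5(a) and a union bound, with probability at least $1-\delta$ the absolute value of (17) is at most $10\Lambda\sqrt{t/\Delta_*}$ at every pair of net points. Passing to all unit vectors costs a factor of two. Passing to all of $C$ adds $1/n$. □

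In particular, on this event every interior equilibrium of either ODE in (6) satisfies $|\bar h|\le\varepsilon$. The next result describes the two ends of the range of $k$.

**Corollary 1** On the event of Theorem 2, the following hold at every $\theta\in C$.

(a) If $k\le n_{\rm eff}/4$, then $|h_\Phi-h_0|\le8\Lambda k/n_{\rm eff}+\varepsilon$.

(b) We have $\displaystyle|h_\Phi-\nabla J|\le\frac{(1+\lambda)\Lambda}{n\,d_{\min}}\cdot\frac{n-k}k+\varepsilon$.

**Proof** We have $|w^\top(\bar h-h_0)|=|u_w^\top M_\mu b|\le|u_w||b|/\mu$. By (2) and (7), $|b|\le2\sqrt{d_{\max}}\operatorname{sd}(V)$ and $|u_w|\le2\sqrt{d_{\max}}\|\ell_w\|_D$. Lemma 5(c) now gives (a).

For (b), normalize $V$ so that $d^\top V=0$. Then

$$w^\top(\bar h-\nabla J)=u_w^\top(M_\mu AV-V)=-\mu\,\ell_w'^\top T_\mu V.$$

Its absolute value is at most $\mu|\ell_w'||V|\le(1+\lambda)\mu\Lambda/d_{\min}$. Lemma 4 bounds $\mu$. □

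**Remark 2** Suppose that $d$ is uniform. Modulo constants, the best approximation of $V$ by the features has relative root-mean-square error $\sqrt{1-k/N}$. For $k\ge n/2$, part (b) bounds the bias by $O(\Lambda(1-k/n))+\varepsilon$. Apart from $\varepsilon$, this is of the order of the *square* of the approximation error. Remark 3 shows that for $\lambda=0$ the constant in (b) is sharp.

## 5 A Lower Bound on the Number of Features

Let $n$ be even and $H\ge1$. An instance is a vector $\xi\in\{-1,1\}^n$ whose entries sum to zero. It divides the states into two equal blocks, $S_+$ and $S_-$. The actions are $a\in\{0,1\}$, and the reward is

$$R(s,a)=\mathbf 1\{s\in S_+\}-a/2.$$

With probability $1-1/H$, the next state is uniform in the current block. With probability $1/H$, it is uniform in $S_+$ if $a=1$ and uniform in $S_-$ if $a=0$.

In every state the actor chooses $a=1$ with probability $p=e^\theta/(1+e^\theta)$, and $C=[-B,B]$. Assumptions (A1) and (A2) hold. With $\beta=2p-1$, we have

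$$d(s)=(1+\beta\xi_s)/n,\qquad J=p/2,\qquad V=H\,\mathbf 1_{S_+}.$$

Thus $\theta=B$ is the best policy in the class and $\theta=-B$ is the worst. As $B$ grows, their average rewards tend to $1/2$ and $0$. Since $G=p(1-p)>0$, both ODEs in (6) move according to the sign of $h_\Phi$. Define

$$H_\lambda=\lambda+(1-\lambda)H,\qquad\alpha_1=\frac{H_\lambda}{H_\lambda+1},\qquad\alpha_2=\frac{H_\lambda+1}{H_\lambda+2}.$$

Let $W$ be the span of $e$ and the columns of $\Phi$. The fraction of the variance of $\xi$ explained by $W$ is

$$\varrho(\theta)=1-\min_{f\in W}\frac{\|\xi-f\|_D^2}{1-\beta^2}.$$

**Lemma 6** For every $\Phi$,

$$h_\Phi(\theta)=p(1-p)\Big[\frac{\varrho}{H_\lambda(1-\varrho)+\varrho}-\frac12\Big]. \tag{18}$$

In particular, $h_\Phi(\theta)$ has the sign of $\varrho(\theta)-\alpha_1$.

**Proof** We work with functions of mean zero under $d$, using the inner product $\langle\cdot,\cdot\rangle$ defined by $D$. Let $\varsigma=\sqrt{p(1-p)}$ and $\chi=(\mathbf 1_{S_+}-p)/\varsigma$. Then $\chi$ has norm one, and the centered value function is $H\varsigma\chi$. We have $Px=(1-1/H)\langle\chi,x\rangle\chi$, and hence $P_\lambda x=(1-1/H_\lambda)\langle\chi,x\rangle\chi$.

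Let $x$ be the centered version of $x_\Phi$, and let $\Pi_D$ be the $D$-orthogonal projection onto $W$. Equation (4) reads

$$x=\Pi_D\big((I-P_\lambda)V+P_\lambda x\big)=\Big[\frac{H\varsigma}{H_\lambda}+\Big(1-\frac1{H_\lambda}\Big)\langle\chi,x\rangle\Big]\Pi_D\chi .$$

Since $\langle\chi,\Pi_D\chi\rangle=\varrho$, we get $\langle\chi,x\rangle=H\varsigma\varrho/(H_\lambda(1-\varrho)+\varrho)$. The mean of $x$ on $S_+$ exceeds its mean on $S_-$ by $\langle\chi,x\rangle/\varsigma$. Hence (5) equals $p(1-p)[\langle\chi,x\rangle/(H\varsigma)-1/2]$, which is (18). □

The weights in the definition of $\varrho$ depend on both the policy and the instance. The next lemma shows that no features can exploit this dependence on more than a small fraction of the instances.

**Lemma 7** There is an absolute constant $c_0$ such that, for every fixed $\Phi$ and a uniformly chosen instance $\xi$,

$$\mathbf E\Big[\Big(\sup_{\theta\in\mathbb R}\varrho(\theta)-\frac kn\Big)_+\Big]\le c_0\,n^{-1/4}.$$

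**Proof** Let $\Pi$ be the Euclidean projection onto $W$, and put

$$m_2(\xi)=\frac1n\xi^\top\Pi\xi,\qquad m_3(\xi)=\frac1n\sum_s\xi_s(\Pi\xi)_s^2 .$$

We first show that $\varrho\le m_2+|m_3|$ for every $\theta$. Let $g=\xi-\Pi\xi$. If $g=0$, then $m_2=1$ and the inequality is trivial. Otherwise, for $f\in W$ we have $|g|^2=g^\top(\xi-f)$. Apply the Cauchy–Schwarz inequality, using $1/d(s)=n(1-\beta\xi_s)/(1-\beta^2)$, to obtain

$$1-\varrho\ge\frac{|g|^4}{n\big(|g|^2-\beta\sum_s\xi_sg_s^2\big)}\ge\frac{|g|^2+\beta\sum_s\xi_sg_s^2}n=1-m_2+\beta m_3 .$$

The last step uses $e^\top\Pi\xi=e^\top\xi=0$. This proves the inequality.

Now let $\xi'$ have independent uniform signs. Then $m_2(\xi')$ has mean at most $(k+1)/n$ and variance at most $2/n$. Next,

$$n\,m_3(\xi')=\sum_{s,i,j}\Pi_{si}\Pi_{sj}\,\xi'_s\xi'_i\xi'_j .$$

The sum of the terms with three distinct indices has second moment at most $6\sum_s\Pi_{ss}^2\le6n$. The remaining terms form a linear function of $\xi'$ with coefficient vector $\varpi+2\Pi\varpi-2\varpi^2$, where $\varpi_s=\Pi_{ss}$. This vector has norm at most $5\sqrt n$. Hence $\mathbf E[m_3(\xi')^2]\le31/n$.

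Finally, obtain a uniform instance $\xi$ from $\xi'$ by flipping $|e^\top\xi'|/2$ randomly chosen majority signs. Then $\mathbf E|\xi-\xi'|^2\le2\sqrt n$. For $j=2,3$,

$$|m_j(\xi)-m_j(\xi')|\le\frac{|\xi-\xi'|}n\Big[2\sqrt n+\Big(\sum_s(\Pi\xi')_s^4\Big)^{1/2}\Big].$$

Since $\mathbf E\sum_s(\Pi\xi')_s^4\le3n$, the right side has expectation $O(n^{-1/4})$. The claim follows. □

**Theorem 3** Let $H\ge1$, $0\le\lambda<1$, $B>0$ and $\epsilon>0$.

(a) Let $\Phi$ be any fixed feature matrix with $k\le(\alpha_1-\epsilon)n$. For all but a fraction $c_0/(\epsilon n^{1/4})$ of the instances, $h_\Phi(\theta)<0$ for every $\theta$. On these instances every trajectory of (6) reaches the worst policy $-B$.

(b) Let $(\alpha_1+\epsilon)n\le k<n$, and let the features be the indicators of $k$ fixed states. For all but a fraction $1/(\epsilon\sqrt n)$ of the instances, $h_\Phi(\theta)>0$ for every $\theta$. On these instances every trajectory of (6) reaches the best policy $B$.

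**Proof** The sign in (a) follows from Lemmas 6 and 7 and Markov's inequality.

For (b), let $f_\pm$ be the fraction of $S_\pm$ that lies outside the $k$ chosen states. The space $W$ consists of the functions that are constant outside those states. Thus

$$1-\varrho=\frac{f_+f_-}{pf_++(1-p)f_-}\le\max(f_+,f_-).$$

The average of $f_+$ and $f_-$ is $1-k/n$. The variable $f_+$ is a hypergeometric proportion with this mean and with variance at most $1/n$. Markov's inequality and Lemma 6 give the sign in (b).

In both cases the field is continuous and nonzero on $[-B,B]$, so every trajectory reaches the stated endpoint. □

By conditioning, part (a) also applies to random features of any distribution independent of $\xi$. This includes the sparse binary critic features used in the experiments of [4].

We now solve the same family for Gaussian features. For $\alpha\in(0,1)$, let $\kappa_+,\kappa_-\in(0,1)$ be the unique solution of

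$$\kappa_++\kappa_-=2\alpha,\qquad\log\frac{\kappa_+}{1-\kappa_+}-\log\frac{\kappa_-}{1-\kappa_-}=\theta. \tag{19}$$

Let $h_\infty(\theta)$ be the right side of (18) with $\varrho$ replaced by $\varrho_\infty=\kappa_+\kappa_-/\alpha$.

**Theorem 4** Fix $H$, $\lambda$ and $B$. Let $n\to\infty$ with $k/n\to\alpha\in(0,1)$, and let $\Phi$ have independent standard Gaussian entries. For any fixed sequence of instances, $\sup_C|h_\Phi-h_\infty|\to0$ in probability. The following hold with probability tending to one.

(a) If $\alpha<\alpha_1$, every trajectory of (6) reaches $-B$.

(b) If $\alpha_1<\alpha<\alpha_2$, then $h_\infty$ has exactly two zeros on $\mathbb R$, namely $\pm\theta^*$ for some $\theta^*>0$. Suppose that $B>\theta^*$, and fix $0<\epsilon<\min(\theta^*,B-\theta^*)$. Trajectories that start below $-\theta^*-\epsilon$ reach $-B$. Trajectories that start above $-\theta^*+\epsilon$ converge to a point within $\epsilon$ of $\theta^*$.

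(c) If $\alpha\ge\alpha_2$, every trajectory reaches $B$.

**Proof** On $C$, the numbers $nd(s)$ are bounded above and away from zero, and $\Lambda=Hp(1-p)\le H/4$. The proof of Lemma 6 shows that

$$x^\top Ax\ge\operatorname{sd}(x)^2/H_\lambda\ge d_{\min}|x|^2/H_\lambda\qquad(x\in E).$$

By Lemma 5(b) and (d), $\Delta_*$ is of order $n$. We may take $K=O(n)$. Theorem 2 with $\delta=1/n$ then gives $\sup_C|h_\Phi-\bar h|\to0$ in probability.

It remains to compute $\bar h$. Let $\kappa^n_\pm$ be the values of (1) on the two blocks. They satisfy the second equation of (19) exactly. Every vector that is supported on one block and sums to zero is an eigenvector of $A$, with eigenvalue equal to the value of $d$ on that block. Thus (8) gives $(n/2-1)(\kappa^n_++\kappa^n_-)\in[k-1,k]$. It follows that $\kappa^n_\pm\to\kappa_\pm$ uniformly on $C$.

By symmetry, the vector $M_\mu b\in E$ equals $(HY/2)\xi$ for some scalar $Y$. Then $\bar h=p(1-p)(Y-1/2)$. Evaluating $A(V-M_\mu b)=\mu M_\mu b$ on $S_+$ gives

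$$\frac{1-Y}Y=\frac{H_\lambda\,n\mu}{4p(1-p)}=H_\lambda\Big[\frac12\Big(\frac1{\kappa^n_+}+\frac1{\kappa^n_-}\Big)-1\Big].$$

Hence $\bar h$ is the right side of (18) with $\varrho$ replaced by the harmonic mean of $\kappa^n_+$ and $\kappa^n_-$. That mean tends uniformly to $\varrho_\infty$.

Finally, $\varrho_\infty=\alpha-(\kappa_+-\alpha)^2/\alpha$ is even in $\theta$. It decreases strictly in $|\theta|$, from $\alpha$ at zero to the limit $\max(0,2-1/\alpha)$. This limit equals $\alpha_1$ exactly when $\alpha=\alpha_2$. The three cases follow from the sign of $\varrho_\infty-\alpha_1$, uniform convergence, and the monotonicity of trajectories in one dimension. □

**Remark 3** In case (b), a policy that seldom visits $S_+$ discounts that block heavily, and so finds no reason to visit it more often. A policy that seldom visits $S_-$ underrates the cost of entering it. This explains both the attraction of the worst policy and the instability of the best.

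The example also shows that the constant in Corollary 1(b) is sharp for $\lambda=0$. At $\theta=0$ the limiting bias has magnitude $\frac H4(1-\alpha)/(H(1-\alpha)+\alpha)$, while the bound tends to $\frac H4(1-\alpha)/\alpha$. The ratio of the two tends to one as $\alpha\to1$.

## 6 Relation to Previous Results

**Bounds on the bias.** Tsitsiklis and Van Roy [17] bound the error of the TD fixed point in terms of the best approximation error. The journal version [5] of [4] proves convergence to a neighborhood of the local maxima when the bias is small. The finite-time bounds of [7, 14, 18] contain an additive term that reflects the critic's approximation error. These results are upper bounds for general features. For Gaussian features, Theorem 2 gives the bias itself, including its direction. Konda and Tsitsiklis [11] make the bias small by taking $\lambda$ near one in an action-value critic that contains the compatible features. Theorem 3 shows that a problem-independent state-value critic feeding a one-step actor has no such guarantee, since $\alpha_1\ge1/2$ for every $\lambda$.

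**Sketching as regularization.** The idea that restriction to a random subspace acts as ridge regularization is not ours. Mutný, Dereziński and Krause [13] prove an identity of this kind in expectation for determinantal sampling. LeJeune, Patil, Javadi, Baraniuk and Tibshirani [12] prove an asymptotic equivalence, with the trace equation in (8), for positive semidefinite Hermitian matrices. Cheng and Montanari [8] give dimension-free equivalents for ridge regression. These results concern symmetric matrices, whereas the TD matrix (2) is symmetric only for reversible chains. Our Lemma 2 is a calculation of Kac–Rice type; see [2] for that method. It works without symmetry because all principal minors of $A$ are positive.

**TD learning with random features.** Ghavamzadeh, Lazaric, Maillard and Munos [9] give upper bounds for least-squares TD with random projections. The closest work is that of Brellmann, Berthier, Filliat and Frehse [6], who obtain a deterministic equivalent for the non-symmetric resolvent of regularized least-squares TD. They allow nonlinear random features and sampled transitions, which we do not. Our results go further in three respects. **1)** Their equivalent requires a positive ridge parameter, whereas the critic of [4] has none. **2)** It is asymptotic, with the numbers of features and visited states proportional, and it assumes that the spectrum of the symmetric part stays in a fixed positive interval. Theorem 1 holds in finite dimensions and requires only a lower bound on $\Delta$. **3)** They evaluate a fixed policy, whereas Theorem 2 controls the actor's field over a whole policy class.

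**Discounting and failures of control.** Amit, Meir and Ciosek [1] show that lowering the discount factor in TD learning is equivalent to adding a regularizer. Lemma 4 is a converse in the same spirit, with a discount that depends on the state. Baxter and Bartlett [3] give a small example in which TD approximation degrades a greedy policy. Gözel [10] locates the biased rest point of an actor-critic in a partially observed linear-quadratic problem. Shi et al. [15] find a bistability related to Theorem 4(b) in a model whose representation is fitted to the current policy. These examples concern particular representations. Theorem 3 applies to every feature matrix fixed in advance and gives the exact threshold for its family.

## 7 Conclusions and Future Work

The algorithms of [4] are designed for the undiscounted criterion. We have shown that, with a Gaussian critic and a sufficiently low-dimensional actor, their expected updates are nevertheless close to discounted ones. The discount depends on the number of features and on how often each state is visited. We have also shown that a general guarantee on the quality of the converged solution needs either features adapted to the problem or a critic comparable in size to a lookup table. On the family of Section 5, a problem-independent TD(0) critic can save only a fraction $1/(H+1)+o(1)$ of the table.

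Several questions remain. We have not proved the discounting law for non-Gaussian features, and a comparison of Theorems 3(b) and 4(b) shows that it fails for indicator features. Theorem 2 does not cover a tabular actor, or an actor that shares the critic's random features as in the experiments of [4]. We have also not treated eligibility traces in the actor, which let it use future rewards without passing them through the critic.
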